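\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\begin{frontmatter}

\title{Sharp edge bounds and all compactly supported spectral limits of Tyler's M-estimator as $d/n\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be Tyler's M-estimator with trace $d$ for $n$ independent observations from a $d$-dimensional population with shape matrix $I$, where $d\to\infty$ and $d/n\to0$. For generalized spherical populations, Frahm and Glombek proved that $\sqrt{n/d}\,(T-I)$ obeys the semicircle law and that its extreme eigenvalues tend to $\pm2$. We show that no population with shape matrix $I$ improves either constant: if $T$ exists, the largest eigenvalue is at least $2-o_P(1)$ and the smallest is at most $-2+o_P(1)$. If $T$ exists with probability tending to one and either bound is attained, the semicircle law follows. Further, a compactly supported law is the limiting spectral distribution for some such populations and sample sizes if and only if it is a classical convolution of the semicircle law with a probability law. Every such convolution occurs for $n=d^2$, in a population whose standardized sample covariance matrix still obeys the semicircle law.
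\end{abstract}

\end{frontmatter}

\section{Introduction}

The error of a high-dimensional scatter estimator is commonly described by its eigenvalues. For a symmetric $d\times d$ matrix $A$ with eigenvalues $\lambda_1(A)\le\dots\le\lambda_d(A)$, the empirical spectral distribution (ESD) is the law $d^{-1}\sum_i\delta_{\lambda_i(A)}$. When the sample size $n$ is much larger than $d$, the benchmark is the semicircle law $w$, which has density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. \citet{bai} obtain it as the limiting ESD of
$$S^*=\sqrt{\frac nd}\,(S-I),\qquad S=\frac1n\sum_{j=1}^nX_jX_j^t,$$
for data with i.i.d.\ standardized entries and finite fourth moment, as $d\to\infty$ and $d/n\to0$. \citet{fg} replace $S$ by the M-estimator $T$ of \citet{tyler}. Building on \citet{dumbgen}, they prove that the ESD of $T^*=\sqrt{n/d}\,(T-I)$ tends to $w$ and that its extreme eigenvalues tend to $\pm2$. They need no moments, but the population must be generalized spherical, so the line spanned by an observation is uniformly distributed.

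Later work has widened the range in which $T$ behaves like a Gaussian sample covariance matrix. \citet{zhang} prove the Mar\v{c}enko--Pastur law for $d/n\to y\in(0,1)$. \citet{franks} and \citet{lau} give finite-sample bounds for elliptical populations, the latter of the optimal order $\sqrt{d/n}$. \citet{romanov} go beyond ellipticity under concentration and small-ball assumptions. All of these give sufficient conditions. For $S$ in the proportional regime, \citet{yaskov} also obtains necessary ones. To our knowledge, it has not been determined what the spectrum of $T^*$ can look like when the distribution of the directions is unrestricted.

We answer this question for the lower bounds on the spectral edges and for compactly supported limits. Our only assumption on the population is that its shape matrix is $I$. The constants $\pm2$ turn out to be the best possible, in analogy with the Alon--Boppana bound for regular graphs \citep{nilli}, and attaining one of them forces the semicircle law. Other compactly supported limits do exist. They are exactly the compactly supported laws $w*\nu$, where $*$ is the classical convolution, and not the free convolution that usually appears for sums of large random matrices.

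Section~\ref{sec:res} defines the estimator and states the theorems. Section~\ref{sec:nec} proves the restrictions on the spectrum, Section~\ref{sec:ex} constructs the examples, and some open questions conclude the paper.

\section{Tyler's M-estimator for arbitrary populations}\label{sec:res}

For each $d$, let $X$ be a random vector in $\R^d\setminus\{0\}$ with direction $U=X/\|X\|$. The center is known and equal to $0$. The population has \emph{shape matrix $I$} if
\begin{equation}\label{shape}
d\,\e(UU^t)=I .
\end{equation}
Any population that has a shape matrix can be brought to this form by a linear map. Given an i.i.d.\ sample with directions $U_1,\dots,U_n$, Tyler's M-estimator is a positive definite solution of
\begin{equation}\label{tyler}
T=\frac dn\sum_{j=1}^n\frac{U_jU_j^t}{U_j^tT^{-1}U_j},\qquad \tr T=d .
\end{equation}
Condition \eqref{shape} guarantees neither existence nor uniqueness. We say that $T$ exists if there is a solution, and then $T$ denotes any measurable choice among the solutions.

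Throughout, $n=n(d)$, $d\to\infty$ and $\eps:=\sqrt{d/n}\to0$. We set
$$T^*=\frac{T-I}{\eps},\qquad Z=\frac1\eps\Big(\frac dn\sum_{j=1}^nU_jU_j^t-I\Big),\qquad q=d\,\e(U_1^tU_2)^4 .$$
Thus $Z$ is the standardized spatial sign covariance matrix. It equals $S^*$ if $\|X\|=\sqrt d$. By \eqref{shape}, $1/d\le q\le1$.

\begin{theorem}\label{th1}
Let the populations have shape matrix $I$, and let $d\to\infty$ and $d/n\to0$.
\begin{enumerate}
\item For every $\eta>0$,
\begin{align*}
\Pr\big(T\text{ exists and }\lambda_d(T^*)\le2-\eta\big)&\to0,\\
\Pr\big(T\text{ exists and }\lambda_1(T^*)\ge-2+\eta\big)&\to0 .
\end{align*}
\item Suppose that $T$ exists with probability tending to one. If $\lambda_d(T^*)\to2$ in probability, or if $\lambda_1(T^*)\to-2$ in probability, then the ESD of $T^*$ converges to $w$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
\begin{enumerate}
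\item In the setting of Theorem~\ref{th1}, suppose that $T$ exists with probability tending to one and that the ESD of $T^*$ converges in probability to a probability law $\mu$. If $\mu$ has a finite first moment and its support is bounded on at least one side, then
$$\mu=w*\nu$$
for a probability law $\nu$. Moreover, $q\to0$ and the ESD of $Z$ converges to $w$ in probability.
\item Let $\nu$ be any probability law on $\R$ and let $n=d^2$. There are centered populations with $\|X\|=\sqrt d$ and with shape and covariance matrix $I$ for which $T$ exists and is unique with probability tending to one, the ESD of $T^*$ converges to $w*\nu$, and the ESD of $S^*$ converges to $w$, both in probability.
\end{enumerate}
\end{theorem}

The theorem of \citet{fg} shows that the bounds in Theorem~\ref{th1} are attained. In particular, the condition number $1+(4+o_P(1))\sqrt{d/n}$, found by \citet{dumbgen} in the spherical case, is the smallest possible under \eqref{shape}.

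Theorem~\ref{th2} identifies all compactly supported limits. Each has a density bounded by $1/\pi$ and variance at least one. Two semicircles lying far apart can occur, for example. The theorem also shows that uncorrelated components of $U$ do not suffice for the semicircle law. In fact, under \eqref{shape}, the semicircle law for $T^*$ implies the one for $Z$, and the converse is false.

The source of the classical convolution is as follows. We shall find that $T^*$ is essentially $Z+H$, where $H$ is a matrix for which a typical observation is almost an eigenvector. The population then nearly splits along the spectral subspaces of $H$, and each part contributes a shifted semicircle.

\section{Proof of the restrictions on the spectrum}\label{sec:nec}

Write $\tau=d^{-1}\tr$, let $\|A\|$ be the spectral norm, and put $|A|_p=\tau\big((A^*A)^{p/2}\big)^{1/p}$, where in this formula $A^*$ is the adjoint. Then $|A|_1\le|A|_2\le\|A\|$. Let $\hat A(u)=u^tAu$. From now on $U$ is independent of the sample. By Jensen's inequality and \eqref{shape},
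\begin{equation}\label{jensen}
\e\,g(\hat A(U))\le\tau(g(A))\qquad\text{for symmetric $A$ and convex $g$.}
\end{equation}

The linearization of \eqref{tyler} involves the operators
$$\Phi A=d\,\e\big(\hat A(U)UU^t\big),\qquad \Phi_nA=\frac dn\sum_{j=1}^n\hat A(U_j)U_jU_j^t .$$
A spectral gap of $\Phi_n$ is essentially the expansion property used by \citet{franks}. No gap is assumed here. The operator $\Phi$ preserves positive semidefiniteness, $\Phi I=I$, and $\tau(B\,\Phi A)=\e\,\hat A(U)\hat B(U)$. By the Cauchy--Schwarz inequality it is a contraction for $\|\cdot\|$, also on complex matrices. By duality it is a contraction for $|\cdot|_1$.

On the symmetric matrices with inner product $\tr(AB)$, the operator $\Phi$ is self-adjoint, and by \eqref{jensen} its eigenvalues $\varphi_a$ lie in $[0,1]$. Let $B_0=I/\sqrt d,B_1,B_2,\dots$ be an orthonormal eigenbasis. Taking the traces of $\Phi$ and $\Phi^2$ gives
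$$\sum_a\varphi_a=d,\qquad\sum_a\varphi_a^2=dq .$$
We have $\tr Z=0$, and the variables $\tr(B_aZ)$, $a\ge1$, are centered and uncorrelated with variances $\varphi_a$. Hence
\begin{equation}\label{zmom}
\e|Z|_2^2\le1,\qquad\e|\Phi Z|_2^2\le q .
\end{equation}

Replacing one observation changes $Z$ by at most $2\eps/d$ in $|\cdot|_1$. For a real function $F$ that is $L$-Lipschitz in $|\cdot|_1$, the bounded differences inequality \citep[see][]{blm} therefore gives
\begin{equation}\label{conc}
\Pr\big(|F(Z)-\e F(Z)|>\eta\big)\le2\exp\big(-\eta^2d/(2L^2)\big).
\end{equation}

We need six propositions. The first compares $\Phi_n$ with $\Phi$.

\begin{prop}\label{p:lln}
Let $\gamma=\sup|\Phi_nA-\Phi A|_1$, where the supremum is over symmetric $A$ with $\|A\|\le1$. Then $\e\gamma\le16\eps$.
\end{prop}

\begin{proof}
By duality and polarization,
$$\gamma\le2\sup_{\|A\|\le1}\Big|\frac1n\sum_j\hat A(U_j)^2-\e\hat A(U)^2\Big| .$$
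Let $s_j$ be independent random signs. Symmetrization and the contraction principle \citep[Theorem~4.12]{lt}, applied to $x\mapsto x^2$ on $[-1,1]$, bound $\e\gamma$ by $16/n$ times the expected trace norm of $\sum_js_jU_jU_j^t$. The trace norm is at most $\sqrt d$ times the Frobenius norm, whose second moment is $n$.
\end{proof}

The next proposition is deterministic. It linearizes \eqref{tyler} without any bound on $\|T\|$ or $\|T^{-1}\|$. We test the equation against a bounded monotone function of its solution, a device familiar from elliptic equations with measure data \citep{bg}.

\begin{prop}\label{p:lin}
Consider a sequence of samples for which $T$ exists, $|Z|_2$ is bounded, $\gamma\to0$, and the ESD of $T^*$ tends to a probability law $\mu$ with finite first moment. Then there are symmetric matrices $Y$ whose ESDs are uniformly integrable and tend to $\mu$, such that
\begin{equation}\label{lin}
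|Y-\Phi Y-Z|_1\to0 .
\end{equation}
\end{prop}

\begin{proof}
Let $e_i$ be an orthonormal eigenbasis of $T$ with eigenvalues $t_i=1+\eps x_i$. Write $\omega_j=1/(U_j^tT^{-1}U_j)=1+\eps h_j$. Then \eqref{tyler} reads
\begin{equation}\label{exact}
T^*=Z+\frac dn\sum_jh_jU_jU_j^t .
\end{equation}
Given $M$, call $i$ regular if $|x_i|\le M$, and call $j$ regular if $|h_j|\le M$. Let $P$ project onto the span of the regular $e_i$, and put $\delta=\tau(I-P)$ and $Y=PT^*$. Since $M\mu(|x|>M)\to0$ as $M\to\infty$, we can let $M=M(d)\to\infty$ so slowly that
$$M\delta\to0,\qquad M^2\eps\to0,\qquad M\gamma\to0,\qquad|Y|_1\to\int|x|\,\mathrm d\mu .$$
The ESDs of $Y$ then tend to $\mu$ and are uniformly integrable. For large $d$, $t_i\in[1/2,2]$ for all regular $i$.

Define
$$c_{ji}=\frac{(U_j^te_i)^2}{n}\,\frac{x_i-h_j}{t_i}=\frac{(U_j^te_i)^2}{n\eps}\Big(1-\frac{\omega_j}{t_i}\Big).$$
The definition of $\omega_j$ gives $\sum_ic_{ji}=0$, and \eqref{tyler} gives $\sum_jc_{ji}=\hat Z(e_i)/d$. With $\chi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>M\}$ it follows that
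$$\sum_{j,i}c_{ji}\big(\chi(x_i)-\chi(h_j)\big)=\tau\big(Z\chi(T^*)\big)\le|Z|_2\sqrt\delta .$$
Every term on the left is nonnegative, because $\chi$ is nondecreasing. Let $\Gamma$ be the sum of $|c_{ji}|$ over the pairs in which exactly one of $i$ and $j$ is regular. Then $\Gamma\le|Z|_2\sqrt\delta\to0$.

Put $b_j=\|PU_j\|^2$, so that
$$\frac1n\big(\hat Y(U_j)-h_jb_j\big)=\sum_{i\text{ regular}}t_ic_{ji}.$$
If $j$ is irregular, this is at most $2\sum_{i\text{ regular}}|c_{ji}|$ in absolute value. If $j$ is regular, it equals
$$-\sum_{i\text{ irregular}}c_{ji}+\eps\sum_{i\text{ regular}}x_ic_{ji},$$
and the last term is at most $4\eps M^2/n$ in absolute value. Also, $n^{-1}\sum_j(1-b_j)=\tau((I-P)(I+\eps Z))\le\delta+\eps|Z|_2$. Compressing \eqref{exact} by $P$, we obtain
\begin{align*}
|Y-P(Z+\Phi_nY)P|_1&\le\frac1n\sum_j|h_j-\hat Y(U_j)|\,b_j\\
&\le2\Gamma+4\eps M^2+M(\delta+\eps|Z|_2)\to0 .
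\end{align*}
Replacing $\Phi_nY$ by $\Phi Y$ costs at most $M\gamma$. Removing the two factors $P$ then costs at most $2\sqrt\delta\,|Z|_2+2M\delta$.
\end{proof}

The matrix $Y$ depends on the sample. The following bound lets us treat $\Phi^RY$ as if it were fixed.

\begin{prop}\label{p:net}
For all $L,M,\eta>0$ there is $c=c(L,M,\eta)>0$ with the following property. Let $F$ be a real function of two symmetric matrices with
$$|F(A,H)-F(A',H')|\le L|A-A'|_1+|H-H'|_1,$$
and put $\bar F(H)=\e F(Z,H)$ for fixed $H$. If $R\ge1$ is an integer and $\sum_a\varphi_a^{2R}\le cd$, then with probability at least $1-2e^{-cd}$,
\begin{equation}\label{net}
|F(Z,\Phi^RA)-\bar F(\Phi^RA)|\le\eta\quad\text{for all symmetric $A$ with }\|A\|\le M .
\end{equation}
\end{prop}

\begin{proof}
At most $36M^2cd/\eta^2$ indices $a$ satisfy $\varphi_a^R>\eta/(6M)$. In the norm $|\cdot|_2$, each $\Phi^RA$ is within $\eta/6$ of the ball of radius $M$ in the span of the corresponding $B_a$. Hence these matrices have an $\eta/3$-net with at most $(1+12M/\eta)^{36M^2cd/\eta^2}$ points. Apply \eqref{conc} with $\eta/3$ at each point of the net, and take $c$ small.
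\end{proof}

Next we compute the spectrum of $Z+H$ for fixed $H$. The proof uses the usual self-consistent equation for operator-valued semicircular elements \citep[see][]{helton}.

\begin{prop}\label{p:dyson}
Let $\operatorname{Im}z\ge2$ and $f(x)=\int(t+x-z)^{-1}\,\mathrm dw(t)$. There is an absolute constant $C$ such that, for every fixed symmetric $H$,
$$\big|\e\,\tau\big((Z+H-z)^{-1}\big)-\tau(f(H))\big|\le C\big(\eps+\sqrt q+|H-\Phi H|_1^{1/2}\big).$$
Consequently, if $q\to0$, $|H-\Phi H|_1\to0$ and the ESD of the nonrandom matrix $H$ tends to $\nu$, then the ESD of $Z+H$ tends to $w*\nu$ in probability.
\end{prop}

\begin{proof}
Let $D=\eps(U_1U_1^t-I/d)$, $G=(Z+H-z)^{-1}$, $G_1=(Z-D+H-z)^{-1}$ and $\bar G=\e G$. The resolvents have norm at most $1/2$, and $G_1$ is independent of $D$. Moreover, $\|D\|\le\eps$, $|D|_1\le2\eps/d$, and $n\,\e(DAD)=\Phi A-A/d$ for fixed $A$. The expansion $G=G_1-G_1DG_1+G_1DG_1DG$ and the bound $\|G-G_1\|\le\eps$ yield
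$$\e(ZG)=n\,\e(DG)=-\e\big((\Phi G)G\big)+O(\eps+1/d)\quad\text{in }|\cdot|_1 .$$
For each $a$,
$$\tr\big(B_a(G-G_1)\big)=-\eps\,U_1^tGB_aG_1U_1+\eps\,\tau(B_aG_1G).$$
Since $\e\|B_aG_1U_1\|^2\le1/(4d)$ and $|B_a|_2^2=1/d$, this has second absolute moment at most $\eps^2/d=1/n$. The Efron--Stein inequality gives $\var(\tr(B_aG))\le1$. Thus $\e|\Phi(G-\bar G)|_2^2\le d^{-1}\sum_a\varphi_a^2=q$. Taking expectations in $(Z+H-z)G=I$, we get
$$(H-z-\Phi\bar G)\bar G=I+\Delta,\qquad|\Delta|_1=O(\eps+\sqrt q).$$
The matrix $G_0=f(H)$ satisfies $(H-z-G_0)G_0=I$. Subtraction gives
$$(H-z)(\bar G-G_0)=(\Phi\bar G)(\bar G-G_0)+\big(\Phi(\bar G-G_0)\big)G_0+(\Phi G_0-G_0)G_0+\Delta .$$
The matrices $(H-z)^{-1}$, $\Phi\bar G$ and $G_0$ have norm at most $1/2$. Therefore $|\bar G-G_0|_1\le|G_0-\Phi G_0|_1+|\Delta|_1$.

To bound $G_0-\Phi G_0$, let $H$ have eigenvalues $x_i$ and orthonormal eigenvectors $e_i$. For real functions $g_1,g_2$,
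$$\tau\big(g_1(H)\,(1-\Phi)g_2(H)\big)=\frac12\sum_{i,l}\pi_{il}\big(g_1(x_i)-g_1(x_l)\big)\big(g_2(x_i)-g_2(x_l)\big),$$
where $\pi_{il}=\e\big((U^te_i)^2(U^te_l)^2\big)\ge0$. Put $g(x)=\int_0^x|f'|^2$. We have $|g|\le1$, because $|f'|\le1/4$ and $\int|f'|\le\pi/2$. By the Cauchy--Schwarz inequality, $|f(x)-f(y)|^2\le(x-y)(g(x)-g(y))$. Applying $(1-\Phi)^2\le1-\Phi$ to the real and imaginary parts of $G_0$, we find
$$|G_0-\Phi G_0|_2^2\le\tau\big(g(H)\,(1-\Phi)H\big)\le|H-\Phi H|_1 .$$
This proves the inequality. The last assertion follows from \eqref{conc}, since $\int f\,\mathrm d\nu$ is the Stieltjes transform of $w*\nu$ at $z$.
\end{proof}

When $q$ does not tend to zero, quadratic forms of $Z$ have nondegenerate Gaussian fluctuations. Let $N$ denote a standard normal variable.

\begin{prop}\label{p:clt}
Let $p$ be a polynomial with nonnegative coefficients, let $W=p(\Phi)Z$, and put
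$$\sigma_p^2(u)=\sum_{a\ge1}p(\varphi_a)^2\varphi_a\hat B_a(u)^2$$
for unit vectors $u$. Every $1$-Lipschitz function $g$ satisfies
$$\big|\e\,g(\hat W(u))-\e\,g(\sigma_p(u)N)\big|\le p(1)\eps .$$
Further, $\sigma_p(u)\le p(1)$ and $\e\,\sigma_p^2(U)=d^{-1}\sum_{a\ge1}p(\varphi_a)^2\varphi_a^2$.
\end{prop}

\begin{proof}
The matrix $A=p(\Phi)(uu^t)$ satisfies $0\le A\le p(1)I$, and $\hat W(u)=\eps\sum_j(\hat A(U_j)-\tau(A))$. This sum has variance $\sigma_p^2(u)$, and its terms are bounded by $p(1)\eps$. For independent centered variables $\xi_j$ with total variance $\sigma^2>0$, the Wasserstein distance between $\sum_j\xi_j$ and $\sigma N$ is at most $\sigma^{-2}\sum_j\e|\xi_j|^3$ \citep{goldstein}. This gives the first claim. The others follow from $\sum_a\hat B_a(u)^2=1$ and $\e\hat B_a(U)^2=\varphi_a/d$.
\end{proof}

We now combine these results.

\begin{prop}\label{p:main}
Let $\mathcal B_d$ be events on which $T$ exists, with $\limsup\Pr(\mathcal B_d)>0$. One can select a sample from $\mathcal B_d$ for infinitely many $d$ so that the following holds. Suppose that, along a subsequence of the selected samples, the ESD of $T^*$ tends to a probability law $\mu$ with finite first moment and support bounded on one side. Then $q\to0$ along this subsequence, and $\mu=w*\nu$ for some probability law $\nu$.
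\end{prop}

\begin{proof}
\emph{Selection of the samples.} Pass to a subsequence on which $\Pr(\mathcal B_d)\ge\beta>0$ and
$$q_R=\lim_dd^{-1}\sum_a\varphi_a^{2R}$$
exists for every integer $R\ge1$. In particular, $q\to q_1$. Consider the following countable family of functions $F(A,H)$:
\begin{itemize}
\item the real and imaginary parts of $\tau((A+H-z)^{-1})$, for $z\in\mathbb Q+i\mathbb Q$ with $\operatorname{Im}z\ge2$, with $L=1$;
\item the functions $\tau\big((\pm(\sum_{k=0}^{r-1}\Phi^kA+H)-CI)_+\big)$, for positive integers $r$ and $C$, with $L=r$.
\end{itemize}
By \eqref{zmom}, $\Pr(|Z|_2^2>2/\beta)\le\beta/2$. Using \eqref{conc}, Propositions~\ref{p:lln} and~\ref{p:net} and a diagonal argument, we select samples from $\mathcal B_d$ such that
\begin{enumerate}
\item[(i)] $|Z|_2$ is bounded and $\gamma\to0$;
\item[(ii)] $|\Phi^RZ|_1-\e|\Phi^RZ|_1\to0$ for every $R$;
\item[(iii)] inequality \eqref{net} holds for all large $d$ whenever $F$ is in the family, $M$ is a positive integer, $\eta>0$ is rational and $q_R<c(L,M,\eta)$.
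\end{enumerate}

Take a subsequence as in the statement, and take $Y$ from Proposition~\ref{p:lin}. By uniform integrability, for each rational $\eta>0$ there are an integer $M=M(\eta)$ and symmetric matrices $Y'$ with $\|Y'\|\le M$ and $|Y-Y'|_1\le\eta$ for large $d$. Thus (iii) gives
\begin{equation}\label{freeze}
\limsup_d|F(Z,\Phi^RY)-\bar F(\Phi^RY)|\le3\eta\qquad\text{if }q_R<c(L,M(\eta),\eta).
\end{equation}
In $\bar F$, the expectation is over a new sample and $Y$ is held fixed.

\emph{The case $q_1=0$.} Put $H=\Phi Y$. By \eqref{lin}, (ii) and \eqref{zmom},
$$|Y-Z-H|_1\to0,\qquad|H-\Phi H|_1\le|\Phi Z|_1+o(1)\to0 .$$
Inequality \eqref{freeze} applies with $R=1$ and every $\eta$. Together with Proposition~\ref{p:dyson}, it gives $\tau((Y-z)^{-1})-\tau(f(H))\to0$ for each $z$ in the family. Since $|H|_1\le|Y|_1$ is bounded, the ESD of $H$ tends to a probability law $\nu$ along a further subsequence. The Stieltjes transforms of $\mu$ and $w*\nu$ then agree, so $\mu=w*\nu$.

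\emph{The case $q_1>0$.} We derive a contradiction. Assume that $\mu$ is supported in $(-\infty,C]$ for a positive integer $C$. The other side is treated by changing the signs of $Y$ and $Z$. By uniform integrability, $\tau((Y-CI)_+)\to0$.

First we show that $q_R\to0$ as $R\to\infty$. Since $x^R(1-x)\le1/R$ on $[0,1]$, \eqref{lin} implies
$$\limsup_d|\Phi^RZ|_1\le M(\eta)/R+2\eta .$$
On the other hand, use \eqref{jensen} and Proposition~\ref{p:clt} with $p(x)=x^R$, for which $\sigma_p\ge\sigma_p^2$. They give $\liminf_d\e|\Phi^RZ|_1\ge\sqrt{2/\pi}\,q_{R+1}$. The claim follows from (ii), as $\eta$ is arbitrary.

Now fix $\eta$, and pass to a subsequence on which $|\Phi^kY'|_2^2$ converges for each $k$. The limits are nonincreasing in $k$, and for $R\ge r$ we have
$$|\Phi^rY'-\Phi^RY'|_2^2\le|\Phi^rY'|_2^2-|\Phi^RY'|_2^2 .$$
Hence there is $r\ge1$ such that $\limsup_d|\Phi^rY-\Phi^RY|_1\le3\eta$ for every $R\ge r$. Having fixed $r$, choose $R\ge r$ with $q_R<c(r,M(\eta),\eta)$. Set
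$$p(x)=\sum_{k=0}^{r-1}x^k,\qquad H=\Phi^RY,\qquad F(A,H)=\tau\big((p(\Phi)A+H-CI)_+\big).$$
Iterating \eqref{lin} gives $|Y-p(\Phi)Z-\Phi^rY|_1\to0$. So $\limsup F(Z,H)\le3\eta$, and by \eqref{freeze},
\begin{equation}\label{small}
\limsup_d\bar F(H)\le6\eta .
\end{equation}

For a lower bound, let $\sigma_1$ correspond to the constant polynomial $1$. Then $\sigma_p\ge\sigma_1$, $\sigma_1\le1$ and $\e\sigma_1^2(U)\to q_1$. Thus $\sigma_p^2(U)\ge q_1/2$ with probability at least $q_1/2-o(1)$. With $b=1+\int|x|\,\mathrm d\mu$, we have $\e|\hat H(U)|\le|Y|_1\le b$ for large $d$. So $|\hat H(U)|>4b/q_1$ has probability at most $q_1/4$. By \eqref{jensen} and Proposition~\ref{p:clt},
$$\liminf_d\bar F(H)\ge\frac{q_1}4\,\e\Big(\sqrt{q_1/2}\,N-\frac{4b}{q_1}-C\Big)_+ .$$
The right side is positive and does not depend on $\eta$. This contradicts \eqref{small} for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
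We treat $\lambda_d$; the argument for $\lambda_1$ is symmetric. Consider samples selected by Proposition~\ref{p:main} from events on which $\lambda_d(T^*)\le3$. Since $\tau(T^*)=0$, we have $|T^*|_1\le6$. So a subsequence of the ESDs tends to a probability law $\mu$ on $(-\infty,3]$ with finite first moment. Fatou's lemma, applied to $3-x$, shows that $\mu$ has nonnegative mean. Thus $\mu=w*\nu$, where $\nu$ has nonnegative mean. Consequently
$$\max\operatorname{supp}\mu=2+\max\operatorname{supp}\nu\ge2,$$
and equality forces $\nu=\delta_0$, that is, $\mu=w$.

If part~1 failed, the events $\mathcal B_d=\{T\text{ exists},\ \lambda_d(T^*)\le2-\eta\}$ would contradict this inequality. For part~2, choose $\eta_d\to0$ with $\Pr(\lambda_d(T^*)\le2+\eta_d)\to1$. Let $\mathcal B_d$ be the event that $T$ exists, $\lambda_d(T^*)\le2+\eta_d$, and the ESD of $T^*$ has L\'evy distance at least $\eta$ from $w$. If $\limsup\Pr(\mathcal B_d)>0$ for some $\eta>0$, the case of equality is contradicted.
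\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}, part 1]
Let $\mathcal B_d$ be the event that $T$ exists and the ESD of $T^*$ is within L\'evy distance $\eta_d$ of $\mu$, where $\eta_d\to0$ so slowly that $\Pr(\mathcal B_d)\to1$. Proposition~\ref{p:main} gives $\mu=w*\nu$. Applied within an arbitrary subsequence, it also gives $q\to0$. The assertion about $Z$ is Proposition~\ref{p:dyson} with $H=0$.
\end{proof}

\section{Proof of the converse}\label{sec:ex}

Now let $n=d^2$, so that $\eps=d^{-1/2}$ and $d/n=1/d$. We first treat
$$\nu=\frac1K\sum_{k=1}^K\delta_{a_k},\qquad\sum_ka_k=0 .$$
The population has $K$ large spherical blocks, which are weakly linked through $o(d)$ additional axes. Because the links are weak, $T$ fluctuates by about $\sqrt\eps$ along these axes. The squares of the fluctuations bias the scales of the blocks by amounts of order $\eps$, which we can prescribe.

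Below, $\tO(x)$ denotes a quantity bounded by $x$ times a fixed power of $\log d$, in spectral norm for matrices. Constants may depend on $K$ and the $a_k$. Fix $\Lambda>2\max_k|a_k|$ and put
$$p_k=\frac12+\frac{a_k}\Lambda,\qquad v_k=p_k(1-p_k),\qquad v=\sum_kv_k,\qquad\kappa=\frac1v\sqrt{\frac\eps\Lambda}\asymp d^{-1/4}.$$
Write $d=Km+\ell$ with integers $m,\ell$ and $d^{7/8}\le\ell<d^{7/8}+K$. Split $\R^d$ into coordinate subspaces $E_1,\dots,E_K$ of dimension $m$, with projections $P_k$, and $\ell$ remaining coordinate vectors $f_1,\dots,f_\ell$. Let $X=\sqrt d\,U$, where $U$ is an independent random sign times a vector of one of three types:
\begin{enumerate}
\item[(a)] $f_i$, with probability $(1-\kappa\sum_kp_k)/d$ for each $i$;
\item[(b)] a uniform unit vector of $E_k$, with probability $(m-\ell\kappa(1-p_k))/d$ for each $k$;
\item[(c)] $\sqrt{p_k}\,f_i+\sqrt{1-p_k}\,V$, where $V$ is a uniform unit vector of $E_k$, with probability $\kappa/d$ for each pair $(i,k)$.
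\end{enumerate}
For large $d$ these probabilities are positive. They sum to one, and \eqref{shape} holds. The signs affect neither $T$ nor $Z$, and we drop them.

A unit vector $u\in E_k$ satisfies $d\,\e(u^tU)^4\le3d/m^2$, and every unit vector satisfies $d\,\e(u^tU)^4\le1$. Types (a) and (c) have total probability $O(\ell/d)$, so $q\to0$. For $H=\sum_ka_kP_k$, vectors of types (a) and (b) are eigenvectors of $H$. Hence
$$|H-\Phi H|_2^2\le\tau\big(H\,(1-\Phi)H\big)=\e\big(\|HU\|^2-\hat H(U)^2\big)\to0 .$$
By Proposition~\ref{p:dyson},
\begin{equation}\label{esdZH}
\text{the ESDs of $Z$ and $Z+H$ tend to $w$ and $w*\nu$ in probability.}
\end{equation}

Let $I_k$ index the observations of type (b) in $E_k$, and let $J_{ik}$ index those of type (c) for the pair $(i,k)$. For $j\in J_{ik}$, write $V_j$ for the vector $V$ and $i(j)=i$. Put $J_k=\bigcup_iJ_{ik}$ and $\xi_i=\hat Z(f_i)$.

\begin{prop}\label{p:typ}
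On events of probability tending to one, the following hold for all $i$ and $k$.
\begin{enumerate}
\item $\|Z\|\le\log d$ and $\|d^{-1}\sum_{j\in J_k}V_jV_j^t\|=O(\kappa\ell/d)$.
\item $d^{-1}\sum_{j\in I_k}\hat B(U_j)^2\le\tO(1/d)\tr B^2$ for all symmetric $B=P_kBP_k$ with $\tr B=0$.
\item $|J_{ik}|=d\kappa(1+\tO(d^{-3/8}))$, $|I_k|\ge2m$, and $f_i$ occurs in the sample.
\item $\tr(P_kZ)=\tO(\sqrt d)$ and $\ell^{-1}\sum_i\xi_i^2=1+o(1)$.
\item The averages over $j\in J_k$ of $V_jV_j^t-P_k/m$ and of $V_jf_{i(j)}^t$ have Frobenius norm $\tO(d^{-13/16})$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the matrix Bernstein inequality \citep{tropp}. For independent centered symmetric $D\times D$ matrices $A_j$ with $\|A_j\|\le L$ and $\|\sum_j\e A_j^2\|\le\sigma^2$, it states that
$$\Pr\Big(\Big\|\sum_jA_j\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big).$$
With $L=\eps$ and $\sigma=1$ it gives the bound on $Z$. It also shows that, for $D\le d^2$, a sum $\Sigma$ of independent positive semidefinite matrices of norm at most $1/d$ has norm $O(\|\e\Sigma\|+d^{-1}\log d)$ with probability tending to one. This gives the rest of item~1, where the mean has norm $\kappa\ell/m$. For item~2, apply it to the quadratic form in $B$. Its mean has norm $O(1/d)$, because $\e\hat B(V)^2=2\tr B^2/(m(m+2))$.

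Item~3 follows from binomial tail bounds. Item~4 follows from Chebyshev's inequality. Indeed, $\var(\tr(P_kZ))\le d$ and $\e\xi_i^2=d\,\e(f_i^tU)^4-1/d\to1$. The fourth moment formula for independent sums gives $\var(\xi_i^2)=O(1)$. Since $(f_i^tU)(f_l^tU)=0$ for $i\ne l$, it also gives $\operatorname{Cov}(\xi_i^2,\xi_l^2)=O(1/d)$.

For item~5, condition on the types. The matrices being averaged are then independent and centered, with Frobenius norm at most one, and $|J_k|\asymp d^{13/8}$. Apply Markov's inequality.
\end{proof}

We now solve \eqref{tyler} by Brouwer's theorem. \citet{zhang} also locate $T$ by a fixed point theorem. Here the scales of the axes, the scales of the blocks and the remaining entries need separate normalizations.

\begin{prop}\label{p:solve}
On the events of Proposition~\ref{p:typ} and for large $d$, equation \eqref{tyler} has a solution for which $T^*-Z-H$ is the sum of a symmetric matrix of rank at most $\ell$ and one of norm $o(1)$.
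\end{prop}

\begin{proof}
Let $\mathcal D$ be the span of the projections $P_k$ and $f_if_i^t$. Let $\Pi$ be the orthogonal projection onto its complement $\mathcal D^\perp$ in the symmetric matrices. Then $\|\Pi A\|\le2\|A\|$. Let $\mathcal K$ be the compact convex set of triples $(\zeta,\theta,Y)\in\R^\ell\times\R^K\times\mathcal D^\perp$ with
$$|\zeta_i+\sqrt{\Lambda\eps}\,\xi_i|\le\eps^{3/4},\qquad\sum_k\theta_k=0,\qquad|\theta_k-a_k|\le1,\qquad\|Y\|\le3\log d .$$
All estimates below are uniform on $\mathcal K$. Note that $\zeta_i=\tO(\sqrt\eps)$. Define
$$Q=I+\sum_i\zeta_if_if_i^t-\eps\sum_k\theta_kP_k-\eps Y,\qquad\Psi=\frac1d\sum_j\frac{U_jU_j^t}{\hat Q(U_j)} .$$
The matrix $Q$ is positive definite for large $d$. We look for a triple with $\Psi=Q^{-1}$.

\emph{Step 1: the equations for the scales.} For $j\in J_{ik}$, put $\alpha_j=U_j^tf_if_i^tQU_j/\hat Q(U_j)-p_k$. Set $b_j=\eps(\theta_k+\hat Y(V_j))$ and $c_j=-\eps\sqrt{v_k}\,f_i^tYV_j$. Since $\hat Y(f_i)=0$,
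\begin{equation}\label{alpha}
\begin{split}
\alpha_j&=\frac{v_k(\zeta_i+b_j)+(1-2p_k)c_j}{1+p_k\zeta_i-(1-p_k)b_j+2c_j}\\
&=v_k(\zeta_i-p_k\zeta_i^2+b_j)+(1-2p_k)c_j+\tO(\eps^{3/2}).
\end{split}
\end{equation}
Let $P$ be one of the projections spanning $\mathcal D$. An observation of type (a) or (b) has $PU_j\in\{0,U_j\}$, and so $U_j^tPQU_j/\hat Q(U_j)=U_j^tPU_j$. This gives the exact identities
\begin{align*}
r_i&:=\frac{\tr(f_if_i^t(Q\Psi-I))}{\kappa v}=\sqrt{\Lambda\eps}\,\xi_i+\frac1{d\kappa v}\sum_k\sum_{j\in J_{ik}}\alpha_j,\\
s_k&:=-\frac{\tr(P_k(Q\Psi-I))}{\eps\kappa\ell v_k}=-\frac{\tr(P_kZ)}{\kappa\ell v_k}+\frac1{\eps d\kappa\ell v_k}\sum_{j\in J_k}\alpha_j .
\end{align*}
By \eqref{alpha} and item~3,
\begin{equation}\label{r}
r_i=\zeta_i+\sqrt{\Lambda\eps}\,\xi_i+\tO(\eps).
\end{equation}
In $s_k$, the first term is $\tO(d^{-1/8})$ by item~4. Since $\tr(P_kY)=0$ and $Y$ has Frobenius norm $\tO(\sqrt d)$, item~5 shows that the averages of $\hat Y(V_j)$ and $f_{i(j)}^tYV_j$ over $J_k$ are $\tO(d^{-5/16})$. Replacing $|J_{ik}|$ by $d\kappa$ in the remaining terms costs $\tO(\eps^{-1/2}d^{-3/8})=o(1)$. Finally, $\ell^{-1}\sum_i\zeta_i^2=\Lambda\eps(1+o(1))$ by item~4. Writing $\bar\zeta$ for the average of the $\zeta_i$, we obtain $s_k=\theta_k-\Lambda p_k+\bar\zeta/\eps+o(1)$. If $\bar s$ is the average of the $s_k$, then
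\begin{equation}\label{s}
s_k-\bar s=\theta_k-a_k+o(1).
\end{equation}

\emph{Step 2: the remaining equations.} Write $1/\hat Q(U_j)=1+\eps h_j$. Then $\Psi=I+\eps(Z+W)$ with $W=d^{-1}\sum_jh_jU_jU_j^t$. We claim that
\begin{equation}\label{W}
W=\sum_k\theta_kP_k+W_0+o(1),\qquad W_0\in\operatorname{span}\{f_if_i^t\}.
\end{equation}
Type (a) contributes only to $W_0$.

For type (c), $h_j=\tO(\eps^{-1/2})$. Expand $U_jU_j^t$ and assign the multiples of $f_if_i^t$ to $W_0$. By item~3, $\|d^{-1}\sum_{j\in J_k}f_{i(j)}f_{i(j)}^t\|=O(\kappa)$. Item~1 and the Cauchy--Schwarz inequality then bound the remaining terms by $\tO(\eps^{-1/2}\kappa\sqrt{\ell/d})=\tO(d^{-1/16})$.

For $j\in I_k$, we have $h_j=\theta_k+\hat Y(U_j)+\tO(\eps)$. By item~1, $d^{-1}\sum_{j\in I_k}U_jU_j^t=P_k+o(1)$. For a unit vector $x\in E_k$, apply item~2 to $P_kYP_k$ and to $xx^t-P_k/m$. This gives
$$\frac1d\sum_{j\in I_k}\hat Y(U_j)^2=\tO(1),\qquad\frac1d\sum_{j\in I_k}(x^tU_j)^4=\tO(1/d).$$
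By the Cauchy--Schwarz inequality, $d^{-1}\sum_{j\in I_k}\hat Y(U_j)U_jU_j^t=\tO(d^{-1/2})$. This proves \eqref{W}.

We also have
\begin{equation}\label{Qinv}
Q^{-1}=(Q+\eps Y)^{-1}+\eps Y+\tO(\eps^{3/2}),\qquad(Q+\eps Y)^{-1}\in\mathcal D .
\end{equation}
Therefore
\begin{equation}\label{Delta}
\Delta:=\eps^{-1}\Pi(\Psi-Q^{-1})=\Pi Z-Y+o(1).
\end{equation}

\emph{Step 3: the fixed point.} By \eqref{r}, \eqref{s} and \eqref{Delta}, the continuous map
$$(\zeta_i,\theta_k,Y)\longmapsto(\zeta_i-r_i,\ \theta_k-s_k+\bar s,\ Y+\Delta)$$
sends $\mathcal K$ into itself for large $d$. It has a fixed point by Brouwer's theorem. At this point $r_i=0$ for all $i$, $\Delta=0$, and the $s_k$ are all equal. The identity $\tr(Q\Psi)=d$ gives $\sum_kv_ks_k=0$, so all $s_k$ vanish.

Since $\Delta=0$, we can write $\Psi-Q^{-1}=\sum_Pc_PP$, where $P$ runs over the projections spanning $\mathcal D$. For each of them, $0=\tr(P(Q\Psi-I))=c_P\tr(PQ)$. Hence $\Psi=Q^{-1}$. Moreover, $\theta_k=a_k+o(1)$ by \eqref{s}, and $\zeta_i=-\sqrt{\Lambda\eps}\,\xi_i+\tO(\eps)$ by \eqref{r}.

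It remains to normalize the trace. We have $\sum_i\xi_i=-\sum_k\tr(P_kZ)=\tO(\sqrt d)$, $\sum_k\theta_k=0$ and $\tr Y=0$. So \eqref{Qinv} gives
$$\tr Q^{-1}=d+\tO\big(\sqrt{\eps d}+\ell\eps+d\eps^{3/2}\big)=d\,(1+o(\eps)).$$
Thus $T=d\,Q^{-1}/\tr Q^{-1}$ solves \eqref{tyler}, and $T^*=Z+W+o(1)$. The assertion follows from \eqref{W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}, part 2]
For $\nu$ as above, Proposition~\ref{p:solve}, \eqref{esdZH} and $\ell/d\to0$ give the two limiting ESDs. Recall that $S^*=Z$.

For uniqueness we use the standard largest eigenvalue argument \citep[cf.][]{tyler}. Suppose that there are two distinct solutions. After a linear change of coordinates and rescaling, one of them is $I$, and the other has largest eigenvalue $1$ with a proper eigenspace $E$. The weights $\omega_j$ of the second solution satisfy $\omega_j\le1$, with equality only if $U_j\in E$. For $x\in E$, the two equations give $\sum_j(1-\omega_j)(x^tU_j)^2=0$. So every $U_j$ lies in $E$ or in $E^\perp$. The original sample therefore lies in the union of two complementary proper subspaces.

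This is impossible. Almost surely, any $m$ observations in $I_k$ span $E_k$. Since $|I_k|\ge2m$, each $E_k$ lies in one of the two subspaces. So does each $f_i$, because it is observed. An observation in $J_{ik}$ forces $f_i$ and $E_k$ to lie in the same subspace. As all $J_{ik}$ are nonempty, one subspace is $\R^d$.

Finally, the laws $K^{-1}\sum_k\delta_{a_k}$ with $\sum_ka_k=0$ are weakly dense among all probability laws: approximate with $K-1$ atoms, and use the last atom to cancel their sum. Given any $\nu$, take such laws $\nu_l\to\nu$. Choose $d_1<d_2<\dots$ as follows. For $d\ge d_l$, with probability at least $1-1/l$, the construction for $\nu_l$ has a unique $T$ and both ESDs are within L\'evy distance $1/l$ of their limits. Use this construction for $d_l\le d<d_{l+1}$.
\end{proof}

\section{Outlook for future research}

Theorem~\ref{th2} does not describe the limits whose support is unbounded on both sides, or those without a first moment. A description of the former should involve the eigenvalues of $\Phi$ that stay away from zero.

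Our examples use $n=d^2$, and the construction does not keep the extreme eigenvalues of $T^*$ bounded. We do not know for which growth rates of $n$ a nondegenerate $\nu$ can occur, or whether it can occur while $\|T^*\|$ stays below a fixed constant with probability tending to one. It is also natural to ask whether Theorem~\ref{th1} has a counterpart for $d/n\to y\in(0,1)$, with the Mar\v{c}enko--Pastur edges $(1\pm\sqrt y)^2$ as the optimal values for $T$.

\end{document}
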